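# On cross-validation in the uniform norm for regression estimators smoothed by the gamma kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Funke and Hirukawa (2025) tune the gamma Nadaraya–Watson estimator by minimizing the largest absolute leave-one-out residual, with the aim of minimizing the uniform error. This paper determines when that aim is met. We consider $d$ regressors, a fixed compact set inside the orthant, a smooth regression function with a nontrivial leading bias, i.i.d. errors with an exponential moment, and a polynomial range of smoothing parameters. Suppose that the errors lie in $[-a,a]$ and put mass of order $t^\alpha$ within distance $t$ of each end point. The rule is asymptotically optimal for $\alpha\le2$. For $2<\alpha<(4+d)/2$ it undersmooths by the universal factor $\{(4+d-2\alpha)/d\}^{2/(4+d)}$, and for $\alpha\ge(4+d)/2$ it loses the optimal rate. Under normal errors it attains the worst rate exponent in the range. On a finite grid of rate-optimal candidates it then becomes a fair coin toss between the smallest and the largest, provided that the leading bias is nonzero almost everywhere. We also give a pilot-free selector that is asymptotically optimal in this setting without any further condition on the errors.

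**Keywords** Bandwidth selection · Cross-validation · Extreme values · Gamma kernel · Nonparametric regression · Uniform error

## 1 Introduction

A regression estimate often has to be accurate at all points at once, for instance when it is the first step of a semiparametric procedure. For nonnegative regressors, the gamma kernel of Chen (2000) is a popular smoother, and Funke and Hirukawa (2025) derive its uniform convergence rates. A rate does not tell the user which smoothing parameter to take. In their Monte Carlo study, these authors choose it by a natural variant of cross-validation (CV), in which the largest absolute leave-one-out residual replaces the average squared one. We ask whether this rule minimizes the uniform error, as it is meant to.

For $x,u\in(0,\infty)^d$ and $b>0$, the product gamma kernel and the Nadaraya–Watson (NW) estimator of $m(x)=E(Y\mid X=x)$ are

$$
\mathbb K_{x,b}(u)=\prod_{j=1}^d\frac{u_j^{x_j/b}e^{-u_j/b}}{b^{x_j/b+1}\Gamma(x_j/b+1)},\qquad
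\hat m_b(x)=\frac{\sum_{i=1}^nY_i\mathbb K_{x,b}(X_i)}{\sum_{i=1}^n\mathbb K_{x,b}(X_i)} .
$$

Let $\hat m_{b,-i}$ be the estimator without the $i$th observation. Fix a compact hyperrectangle $\mathbb S\subset(0,\infty)^d$ with nonempty interior. The uniform error and the criterion are

$$
L(b)=\sup_{x\in\mathbb S}|\hat m_b(x)-m(x)|,\qquad CV(b)=\max_{i:X_i\in\mathbb S}|Y_i-\hat m_{b,-i}(X_i)| .
$$

Let $b^*$ minimize $L$ and let $\hat b$ minimize $CV$ over

$$
\mathcal B_n=\mathcal B_n(\delta)=\{b:\ b\le n^{-\delta},\ nb^{d/2}\ge n^{2\delta}\},\qquad 0<\delta<2/(4+d).
$$

Up to logarithmic factors, these are the parameters with uniform error at most $n^{-\delta}$. The optimal uniform rate is $b_n:=(\ln n/n)^{2/(4+d)}$.

The answer depends on the extreme tail of the errors. Let $\alpha$ be the end point exponent of a bounded error distribution, and put $\alpha=\infty$ for a class of unbounded distributions that includes the normal. Under the assumptions of Sect. 2, we obtain the following limits in probability.

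| Errors | Selected parameter | Uniform error |
|---|---|---|
| $\alpha\le2$ | $\hat b/b^*\to1$ | $L(\hat b)/L(b^*)\to1$ |
| $2<\alpha<\frac{4+d}2$ | $\hat b/b^*\to\left(\frac{4+d-2\alpha}{d}\right)^{2/(4+d)}$ | $L(\hat b)/L(b^*)\to$ a constant $>1$ |
| $\alpha=\frac{4+d}2$ | $\hat b/b^*\to0$ | $L(\hat b)/L(b^*)\to\infty$ |
| $\frac{4+d}2<\alpha\le\infty$ | not of the order $b^*$ | $L(\hat b)=n^{-\max(1/\alpha,\delta)+o_p(1)}$ |

The paper relates to three strands of the literature. First, least squares CV is asymptotically optimal for squared error under moment conditions on the errors (Härdle and Marron, 1985). We know of no corresponding theory for the largest residual. Exact uniform deviations of estimators with symmetric kernels are given by Einmahl and Mason (2000), and uniformly in the bandwidth by Varron and Van Keilegom (2011). Our expansion of $L$ is a gamma kernel analogue of their results and serves as a tool. The expansion of $CV$ and its consequences are new. Other asymptotic work on the gamma kernel, such as Shi and Song (2016) and Ouimet (2026), concerns the estimators rather than this selector.

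Second, minimizing the largest residual is the classical Chebyshev method of fitting a linear model, whose behavior is governed by the extreme errors (Ivanov et al., 2015; Yi and Neykov, 2021). The exponent 2 is also familiar from regression with one-sided errors, where it separates the cases in which extremes are more informative than averages (Hall and Van Keilegom, 2009; Jirak et al., 2014). In our problem the estimator is an average and only its tuning relies on extremes. This produces a second threshold, which depends on the dimension.

Third, the scaling identity behind the undersmoothing factor yields a remedy. We minimize the uniform distance between $\hat m_{2b}$ and $\hat m_b$ and multiply the minimizer by a known constant. Comparing neighboring estimates is the quasi-optimality principle of inverse problems, for which Bauer and Reiß (2008) prove average-case rate optimality. Bissantz et al. (2007) use uniform distances between neighboring estimates in a heuristic selector, and rescaling by a universal constant appears in Hart and Yi (1998). Our addition is a combination of these ideas that provably has oracle constant one in the uniform norm.

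Section 2 expands $L$ and $CV$ and derives the table. Section 3 treats CV on a grid and the alternative selector. Section 4 concludes, and the Appendix contains the proofs.

We write $\ell=\ln n$, $N=N_b=nb^{d/2}$ and $h=\sqrt b$. The symbols $c$ and $C$ denote positive constants that may change between occurrences, and $\|\cdot\|$ is the Euclidean norm. Partial derivatives of $g$ are denoted by $g^{(1)}_j$ and $g^{(2)}_{jk}$. Statements about minimizers hold for every measurable choice.

## 2 Main results

### 2.1 Uniform expansions of the error and the criterion

We use the following conditions.

**Assumption 1** The pairs $(X_i,\epsilon_i)$ are i.i.d., $Y_i=m(X_i)+\epsilon_i$, and $\epsilon_i$ is independent of $X_i$. Moreover, $E\epsilon=0$, $E\epsilon^2=\sigma^2>0$, and $Ee^{t|\epsilon|}<\infty$ for some $t>0$.

**Assumption 2** $X$ has a density $f$ on $\mathbb R_+^d$, and $m$ grows at most polynomially. On a neighborhood of $\mathbb S$, $f$ is positive and continuously differentiable, and $m$ is twice continuously differentiable. The function

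$$
\beta(x)=\sum_{j=1}^d\left[m_j^{(1)}(x)\left\{1+\frac{x_jf_j^{(1)}(x)}{f(x)}\right\}+\frac{x_j}2m_{jj}^{(2)}(x)\right]
$$

does not vanish identically on $\mathbb S$.

**Assumption 3B** There are $a,c_+,c_->0$ and $\alpha\in[0,\infty)$ such that $|\epsilon|\le a$ and $\Pr(\pm\epsilon>a-t)\sim c_\pm t^\alpha$ as $t\downarrow0$.

**Assumption 3U** For all large $t$, $H(t)=-\ln\Pr(|\epsilon|>t)$ is finite and continuously differentiable, with $H'(t)\le t^C$. In this case we put $\alpha=\infty$.

The function $\beta$ is the leading bias coefficient of $\hat m_b$. Assumptions 3B and 3U are alternatives. A sum of $k$ independent centered uniform variables satisfies 3B with $\alpha=k$, and symmetric two-point errors have $\alpha=0$. Normal, Laplace and logistic errors satisfy 3U.

Define the variance coefficient $v(x)=\sigma^2/\{(4\pi)^{d/2}f(x)\prod_jx_j^{1/2}\}$ and

$$
\rho_b=b+\sqrt{\ell/N_b},\qquad
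\Lambda(b,q)=\max_{x\in\mathbb S}\left\{b|\beta(x)|+\sqrt{2q\,v(x)\,\ell/N_b}\right\}.
$$

Three exponents will be needed:

$$
q_b^0=\frac{\ln(b^{-d/2})}{\ell},\qquad p_b=\frac{\ln(n\rho_b^\alpha)}{\ell},\qquad q_b=\min(q_b^0,p_b).
$$

**Theorem 1** *Let Assumptions 1 and 2 hold.*

*(i) Uniformly in $b\in\mathcal B_n$, $L(b)=\Lambda(b,q_b^0)+o_p(\rho_b)$.*

*(ii) If Assumption 3B also holds, then*

$$
CV(b)-a=\Lambda(b,q_b)+o_p(\rho_b)
$$

*uniformly over those $b\in\mathcal B_n$ for which $n\rho_b^\alpha\ge\ln n$. If $\alpha\le(4+d)/2$, every $b\in\mathcal B_n$ satisfies this condition.*

The theorem has a simple reading. The error curve consists of about $b^{-d/2}$ nearly independent pieces, and $L(b)$ is the maximum over all of them. The criterion observes the curve only at observations whose error is within $O(\rho_b)$ of $\pm a$, and there are about $n\rho_b^\alpha$ of these. When they are fewer than the pieces, the criterion registers the bias in full but only part of the stochastic error.

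### 2.2 The selected smoothing parameter

For $\gamma,z>0$, put

$$
F_\gamma(z)=\frac{\Lambda(zb_n,\gamma)}{b_n}=\max_{x\in\mathbb S}\left\{z|\beta(x)|+z^{-d/4}\sqrt{2\gamma v(x)}\right\}.
$$

This function is strictly convex and tends to infinity as $z\to0$ and as $z\to\infty$. It therefore has a unique minimizer $z(\gamma)$. With $\mu=\gamma^{2/(4+d)}$ we have $F_\gamma(z)=\mu F_1(z/\mu)$, so that

$$
z(\gamma)=\gamma^{2/(4+d)}z(1). \tag{1}
$$

Write $\gamma_0=d/(4+d)$ and $z_0=z(\gamma_0)$.

**Theorem 2** *Let Assumptions 1, 2 and either 3B or 3U hold. All limits below are in probability. We have $b^*/b_n\to z_0$ and $L(b^*)/b_n\to F_{\gamma_0}(z_0)$. Furthermore:*

*(i) If $\alpha\le2$, then $\hat b/b^*\to1$, $L(\hat b)/L(b^*)\to1$, and*

$$
\sup_{b\in\mathcal B_n}\left|\frac{CV(b)-a}{L(b)}-1\right|\to0 .
$$

*(ii) If $2<\alpha<(4+d)/2$, then*

$$
\frac{\hat b}{b^*}\to\lambda:=\left(\frac{4+d-2\alpha}{d}\right)^{2/(4+d)}<1,\qquad
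\frac{L(\hat b)}{L(b^*)}\to\frac{F_{\gamma_0}(\lambda z_0)}{F_{\gamma_0}(z_0)}\in(1,\infty).
$$

*(iii) If $\alpha=(4+d)/2$, then $\hat b/b^*\to0$ and $L(\hat b)/L(b^*)\to\infty$.*

*(iv) If $(4+d)/2<\alpha\le\infty$, then $\ln L(\hat b)/\ln n\to-\max(1/\alpha,\delta)$.*

We add three comments. First, the factor $\lambda$ does not depend on $m$, $f$, $\sigma$ or $\mathbb S$.

Second, the thresholds separate very similar error distributions. For $d=1$, the rule is asymptotically optimal when the error is uniform or a sum of two uniforms. With three uniforms and $\delta\le1/3$, its rate is $n^{-1/3+o_p(1)}$ instead of $(\ln n/n)^{2/5}$.

Third, Theorem 1(i) gives $\max_{b\in\mathcal B_n}L(b)=n^{-\delta+o_p(1)}$. Under Assumption 3U, the selected parameter thus has the same rate exponent as the worst candidate, and widening the search makes it worse. Indeed, part (iv) with $\delta/2$ in place of $\delta$ shows that, with probability tending to one, $\mathcal B_n(\delta)$ contains no global minimizer of $CV$. This holds for every fixed $\delta$.

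## 3 Applications

### 3.1 Cross-validation on a grid

Funke and Hirukawa (2025) search over finitely many multiples of $b_n$. Every candidate then has the optimal rate, and the question is whether CV improves the constant.

Fix $0<z_1<\dots<z_r$ with $r\ge2$. Let $\hat\sigma_X$ be any statistic that converges in probability to a positive constant, and let $\hat b_G$ minimize $CV$ over $\{z_k\hat\sigma_Xb_n:1\le k\le r\}$. Let $i^*$ be the index of the largest $|\epsilon_i|$ among those with $X_i\in\mathbb S$, taking the smallest index in case of ties.

**Theorem 3** *Let Assumptions 1 and 2 hold, together with either 3U, or 3B with $\alpha>(4+d)/2$. Suppose that $\epsilon$ is symmetric and that $\beta\ne0$ almost everywhere on $\mathbb S$. Then, with probability tending to one, $\hat b_G$ is the largest candidate if $\epsilon_{i^*}\beta(X_{i^*})>0$, and the smallest candidate otherwise. The probability of each outcome tends to $1/2$.*

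Since $F_{\gamma_0}$ is convex, one end of the grid is an asymptotically worst candidate. The rule selects such a candidate with limiting probability at least $1/2$.

Theorem 3 covers the simulation design of Funke and Hirukawa (2025). There $f(x)=xe^{-x}$, $m(x)=\ln(1+x)$, the errors are normal, and

$$
\beta(x)=\frac{4+x-2x^2}{2(1+x)^2}
$$

has a single zero in $\mathbb S=[0.5,5.5]$. The theorem does not conflict with their findings, which concern rates. Nor should its limit be expected at their sample sizes. For $n=500$, the leading bias of the largest candidate is about $0.2$ at $x=0.5$, whereas $\sigma=0.05$.

### 3.2 A selector that does not rely on extreme errors

By (1), a criterion that gives the stochastic error the wrong weight is still useful if that weight is known. Define

$$
\Delta(b)=\sup_{x\in\mathbb S}|\hat m_{2b}(x)-\hat m_b(x)|,\qquad \kappa_d=1-2(2/3)^{d/2}+2^{-d/2}>0,
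$$

$$
\tilde b=\kappa_d^{-2/(4+d)}\arg\min_{b\in\mathcal B_n}\Delta(b).
$$

**Theorem 4** *Under Assumptions 1 and 2, $\tilde b/b^*\to1$ and $L(\tilde b)/L(b^*)\to1$ in probability.*

The multiplier is about $2.83$ for $d=1$ and equals $6^{1/3}$ for $d=2$. Unlike a plug-in rule based on $F_{\gamma_0}$, the selector needs no pilot parameter and no estimate of $\sigma^2$, $f$ or any derivative.

## 4 Conclusion

Within the error classes of Assumptions 3B and 3U, minimizing the largest leave-one-out residual is asymptotically optimal exactly when $\alpha\le2$. It attains the optimal rate exactly when $\alpha<(4+d)/2$. Normal errors satisfy neither condition, but the selector $\tilde b$ remains asymptotically optimal for them. The results are first-order limits for the NW estimator on a fixed interior set, with a single smoothing parameter and homoscedastic errors. Expanding sets, local linear estimation and finite-sample performance are not treated here.

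## Appendix

### A.1 Proof of Theorem 1

Throughout, $n$ is large. On $\mathcal B_n$ we have $N\ge n^{2\delta}$ and $n^{-1/d}\le h\le n^{-\delta/2}$. Put

$$
D(x,u)=\sum_{j=1}^d\{u_j-x_j-x_j\ln(u_j/x_j)\},\qquad e_{x,b}(u)=e^{-D(x,u)/b}.
$$

Since $\mathbb K_{x,b}(u)=\mathbb K_{x,b}(x)e_{x,b}(u)$, we have $\hat m_b(x)=\sum_iw_i(x,b)Y_i$, where

$$
w_i(x,b)=\frac{e_{x,b}(X_i)}{T(x,b)},\qquad T(x,b)=\sum_ke_{x,b}(X_k).
$$

Let $\xi(x,b)=\sum_iw_i(x,b)\epsilon_i$. For $X_i\in\mathbb S$, let

$$
R_i(b)=Y_i-\hat m_{b,-i}(X_i),\qquad \xi_{-i}(b)=\sum_{k\ne i}w_k(X_i,b)\epsilon_k .
$$

The proof rests on three lemmata. Lemma 1 describes the weights, Lemma 2 is a moderate deviation estimate, and Lemma 3 controls the noise and the residuals. Their proofs are unchanged if the end points of $\mathcal B_n$ are multiplied by constants, so we may also apply them at $2b$.

**Lemma 1** *There are events $\Omega_n$, determined by the design, with $\Pr(\Omega_n)\to1$, on which the following hold uniformly in $x,x'\in\mathbb S$ and $b,b'\in\mathcal B_n$, with nonrandom error bounds.*

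*(i) $w_i(x,b)\le C/N$, and $w_i$ is Lipschitz in $(x,b)$ with constant $n^C$. The points with $\|X_i-x\|>h\ell/2$ have total weight at most $n^{-3}$.*

*(ii) $\sigma^2\sum_iw_i^2(x,b)\sim v(x)/N$ and $\sigma^2\sum_i\{w_i(x,2b)-w_i(x,b)\}^2\sim\kappa_dv(x)/N$.*

*(iii) $\sum_iw_i(x,b)\{m(X_i)-m(x)\}=b\beta(x)+o(b+N^{-1/2})$.*

*(iv) The number of $X_i\in\mathbb S$ with $\|X_i-x\|\le h\ell^{-3}$ lies between $cN\ell^{-3d}$ and $CN\ell^{-3d}$.*

*(v) If $\|x'-x\|\le2h\ell^{-3}$, $|b'/b-1|\le2\ell^{-3}$ and $\|X_i-x\|\le h\ell$, then $|w_i(x',b')-w_i(x,b)|\le Cw_i(x,b)/\ell$.*

**Lemma 2** *Let $\omega_1,\dots,\omega_n$ and $\tau>0$ be nonrandom, with $\max_i|\omega_i|\le n^{-\delta/2}\tau$ and $\sigma^2\sum_i\omega_i^2\le\tau^2\{1+o(1)\}$. Then*

$$
\Pr\Big(\pm\sum_i\omega_i\epsilon_i>\tau\sqrt{2q\ell}\Big)\le n^{-q+o(1)},
$$

*with equality if $\sigma^2\sum_i\omega_i^2\sim\tau^2$. This holds uniformly over such arrays and over $q$ in compact subsets of $(0,\infty)$.*

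**Lemma 3** *There are events $\mathcal E_n\subset\Omega_n$ with $\Pr(\mathcal E_n)\to1$ on which the following hold uniformly in $x,x'\in\mathbb S$ and $b,b'\in\mathcal B_n$.*

*(i) $\max_i|\epsilon_i|\le C\ell$ and $|\xi(x,b)|\le C\sqrt{\ell/N}$.*

*(ii) $|\xi(x',b')-\xi(x,b)|\le N^{-1/2}$ whenever $\|x'-x\|\le h\ell^{-3}$ and $|b'/b-1|\le\ell^{-3}$.*

*(iii) For all $X_i\in\mathbb S$, we have $\xi(X_i,b)=\xi_{-i}(b)+O(\ell/N)$ and*

$$
R_i(b)=\epsilon_i-b\beta(X_i)-\xi_{-i}(b)+o(b+N^{-1/2}). \tag{2}
$$

*In particular, $|R_i(b)-\epsilon_i|\le C_1\rho_b$ for a constant $C_1\ge1$.*

#### A.1.1 Proof of Lemma 1

For $x\in\mathbb S$ we have $D(x,u)\ge c\min(\|u-x\|^2,\|u-x\|)$. Hence, for each fixed $k$,

$$
(1+\|u\|)^ke_{x,b}(u)\le e^{-c\ell^2}\qquad\text{if }\|u-x\|>h\ell/2. \tag{3}
$$

Also $\partial D/\partial x_j=-\ln(u_j/x_j)$, which is bounded in absolute value by $C(1+D)$. It follows that $e_{x,b}(u)$ and $e_{x,b}(u)\{m(u)-m(x)\}$ have derivatives in $(x,b)$ bounded by $C/b$.

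Put $U(x,b)=\sum_ie_{x,b}(X_i)\{m(X_i)-m(x)\}$. Let $\zeta$ have density $\mathbb K_{x,b}$. Its coordinates are independent, with $E(\zeta_j-x_j)=b$ and $E(\zeta_j-x_j)^2=x_jb+2b^2$. By (3) and Taylor's formula,

$$
Ef(\zeta)=f(x)+o(1),\qquad E[\{m(\zeta)-m(x)\}f(\zeta)]=bf(x)\beta(x)+o(b).
$$

Stirling's formula gives $\mathbb K_{x,b}(x)\sim(2\pi b)^{-d/2}\prod_jx_j^{-1/2}$. Therefore

$$
ET\sim N(2\pi)^{d/2}f(x)\prod_jx_j^{1/2},\qquad EU=\{b\beta(x)+o(b)\}ET. \tag{4}
$$

The summands of $T$ are bounded by 1, and $\operatorname{Var}T\le CN$. By (3), the summands of $U$ are bounded by $Ch\ell$, and $\operatorname{Var}U\le Ch^2\ell^2N$. Bernstein's inequality shows that

$$
|T-ET|\le\ell\sqrt N,\qquad|U-EU|\le h\ell^2\sqrt N \tag{5}
$$

except with probability $O(e^{-c\ell^2})$. Take a union bound over a sufficiently fine net of $(x,b)$ of polynomial size. The derivative bounds then extend (5), up to a factor 2, to all $(x,b)$. The same holds at the parameters $b/2$, $2b/3$ and $2b$.

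Parts (i) and (iii) follow from (3)–(5), since $h\ell^2\to0$. Part (ii) follows from (4), (5) and the identity

$$
\sum_iw_i(x,b)w_i(x,b')=\frac{T\{x,bb'/(b+b')\}}{T(x,b)T(x,b')}.
$$

The count in (iv) is binomial with mean of order $N\ell^{-3d}\ge n^\delta$. Apply Bernstein's inequality on the net to balls of half and of twice the radius.

In (v), $D(x,X_i)\le Cb\ell^2$, and $\|\nabla_xD\|\le Ch\ell$ on the segment from $x$ to $x'$. Thus $D(x,X_i)/b-D(x',X_i)/b'=O(1/\ell)$. The numerators of the two weights have ratio $1+O(1/\ell)$, and by (3) so do the denominators. □

#### A.1.2 Proof of Lemma 2

Let $W_n=\sum_i\omega_i\epsilon_i/(\tau\sqrt\ell)$. We have $\ln Ee^{t\epsilon}=\sigma^2t^2\{1+O(t)\}/2$ as $t\to0$, and $\sqrt\ell\max_i|\omega_i|/\tau\to0$. Hence, for each real $t$,

$$
\ell^{-1}\ln Ee^{t\ell W_n}=\frac{t^2\sigma^2\sum_i\omega_i^2}{2\tau^2}+o(1).
$$

Markov's inequality with $t=\pm\sqrt{2q}$ gives the upper bound. If the right-hand side tends to $t^2/2$ for all $t$, the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives $\ell^{-1}\ln\Pr(\pm W_n>y)\to-y^2/2$ for all $y>0$. The sequence of arrays is arbitrary and the probability is monotone in $q$, which yields the uniformity. □

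#### A.1.3 Proof of Lemma 3

The bound on $\max_i|\epsilon_i|$ follows from the exponential moment. Given this bound, Lemma 1(i) provides a net of polynomial size such that moving $(x,b)$ to the net changes $\xi$ by at most $1/n$.

Condition on a design in $\Omega_n$. Lemma 2 with $\tau=CN^{-1/2}$ and a large fixed $q$, combined with a union bound over the net, gives (i).

For (ii), take a pair of net points as in Lemma 1(v). The observations with $\|X_i-x\|>h\ell$ contribute $O(\ell n^{-3})$ to the difference. Lemma 2 applies to the others with $\tau=C\ell^{-1}N^{-1/2}$. A union bound over pairs shows that the difference is $O\{(\ell N)^{-1/2}\}$.

For (iii), use $\{1-w_i(X_i,b)\}R_i(b)=Y_i-\hat m_b(X_i)$. The right-hand side is $O(\ell)$, the weight is at most $C/N$, and $\ell/N=o(N^{-1/2})$. Now apply Lemma 1(iii). □

#### A.1.4 Proof of Theorem 1

We have $\rho_{zb_n}=(z+z^{-d/4})b_n\ge b_n$ and $nb_n^{(4+d)/2}=\ell$. This proves the last sentence of the theorem. We also have $d\delta/2\le q_b^0\le1$ and

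$$
|\Lambda(b,q)-\Lambda(b,q')|\le C|q-q'|^{1/2}\rho_b. \tag{6}
$$

Choose a grid $\mathcal G_n\subset\mathcal B_n$ of $O(\ell^4)$ points such that each $b\in\mathcal B_n$ has some $b'\in\mathcal G_n$ with $|b'/b-1|\le\ell^{-3}$. On $\mathcal E_n$, replacing $b$ by $b'$ changes $L$, $CV$ and their claimed approximations by $o(\rho_b)$. It is therefore enough to consider $b\in\mathcal G_n$, with $n\rho_b^\alpha\ge\ell/2$ in part (ii).

Fix $0<\eta<\min(1,d\delta/4)$. Probabilities below are conditional on a design in $\Omega_n$. Each exceptional event has probability $O(n^{-c})$, where $c$ may depend on $\eta$, so a union bound over $\mathcal G_n$ is harmless. The conclusions hold on $\mathcal E_n$ outside the exceptional events.

*Step 1: upper bounds.* Take a net of $\mathbb S$ with mesh $h\ell^{-3}$ and $n^{q_b^0+o(1)}$ points. By Lemma 2,

$$
|\xi(x,b)|\le\sqrt{2(q_b^0+\eta)v(x)\ell/N}
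$$

at all net points, except with probability $n^{-\eta+o(1)}$. Lemmata 1(iii) and 3(ii) give

$$
L(b)\le\Lambda(b,q_b^0+\eta)+o(\rho_b).
$$

Under Assumption 3B, (2) also gives $CV(b)-a\le L(b)+o(\rho_b)$. For a second bound, let

$$
I_b=\{i:X_i\in\mathbb S,\ |\epsilon_i|>a-C_1\rho_b\}.
$$

Indices outside $I_b$ have $|R_i(b)|\le a$. Since $\epsilon_i$ and $\xi_{-i}(b)$ are independent, Lemma 2 shows that

$$
|\xi_{-i}(b)|\le\sqrt{2(p_b+\eta)v(X_i)\ell/N}\qquad\text{for all }i\in I_b, \tag{7}
$$

except with probability at most $Cn\rho_b^\alpha\,n^{-p_b-\eta+o(1)}=n^{-\eta+o(1)}$. By (2), $CV(b)-a\le\Lambda(b,p_b+\eta)+o(\rho_b)$. The two bounds together give

$$
CV(b)-a\le\Lambda(b,q_b+\eta)+o(\rho_b).
$$

*Step 2: lower bound for $CV$ when $q_b\ge2\eta$.* Let $x^*$ attain the maximum in $\Lambda(b,q_b-\eta)$, and choose $s\in\{-1,1\}$ with $s\beta(x^*)=|\beta(x^*)|$. Choose points $x^1,\dots,x^J\in\mathbb S$ within $1/\ell$ of $x^*$ and more than $2h\ell$ apart, where $c(h\ell^2)^{-d}\le J\le n$. Define

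$$
M_j=\{i:X_i\in\mathbb S,\ \|X_i-x^j\|\le h\ell^{-3}\},\qquad M_j'=\{i\notin M_j:\|X_i-x^j\|\le h\ell\}.
$$

These $2J$ sets are disjoint.

By Lemma 1, $\sum_{i\in M_j}w_i^2(x^j,b)\le C\ell^{-3}/N$. Lemma 2 with $q=2$ shows that, for all $j$, the indices in $M_j$ contribute at most $N^{-1/2}$ to $|\xi(x^j,b)|$, except with probability $n^{-1+o(1)}$. The indices outside $M_j\cup M_j'$ contribute $O(\ell n^{-3})$. The sum over $M_j'$ has variance $\{1+o(1)\}v(x^*)/N$.

Consider the independent events

$$
A_j=\Big\{s\sum_{i\in M_j'}w_i(x^j,b)\epsilon_i>\sqrt{2(q_b-\eta)v(x^*)\ell/N}\Big\},
$$

$$
A_j'=\{-s\epsilon_i>a-\eta\rho_b\text{ for some }i\in M_j\}.
$$

Lemma 2 gives $\Pr(A_j)=n^{-q_b+\eta+o(1)}$. Lemma 1(iv) and Assumption 3B give $\Pr(A_j')\ge c\min(1,N\ell^{-3d}\rho_b^\alpha)$. Because $b^{-d/2}N=n$,

$$
\sum_j\Pr(A_j\cap A_j')\ge\min(b^{-d/2},n\rho_b^\alpha)\,n^{-q_b+\eta-o(1)}=n^{\eta-o(1)}.
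$$

Thus some $A_j\cap A_j'$ occurs, except with probability at most $\exp(-n^{\eta/2})$. For the corresponding $i\in M_j$, Lemma 3(ii)–(iii) and the continuity of $\beta$ give

$$
CV(b)\ge-sR_i(b)\ge a-\eta\rho_b+\Lambda(b,q_b-\eta)-o(\rho_b).
$$

*Step 3: lower bound for $L$.* Repeat Step 2 with $q_b^0$ in place of $q_b$ and without the events $A_j'$. Assumption 3B is then not used, and $\sum_j\Pr(A_j)\ge n^{\eta-o(1)}$. Evaluating the error at a point $x^j$ for which $A_j$ occurs gives $L(b)\ge\Lambda(b,q_b^0-\eta)-o(\rho_b)$.

*Step 4: lower bound for $CV$ when $q_b<2\eta$.* Here $q_b=p_b$. Put $\bar\beta=\max_{\mathbb S}|\beta|$, and choose $s$ such that $\{x\in\mathbb S:s\beta(x)>\bar\beta-\eta\}$ is nonempty. This fixed set contains at least $cn$ design points with probability tending to one, and we restrict to such designs.

The probability that none of these points has $-s\epsilon_i>a-\eta\rho_b$ is at most $\exp(-cn\rho_b^\alpha)\le n^{-c/2}$. A point with this property belongs to $I_b$, so (7) gives $|\xi_{-i}(b)|\le C\sqrt\eta\,\rho_b$. By (2) and (6),

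$$
CV(b)-a\ge b\bar\beta-C\sqrt\eta\,\rho_b\ge\Lambda(b,q_b)-C'\sqrt\eta\,\rho_b.
$$

Since $\eta$ is arbitrary, Steps 1–4 and (6) prove the theorem. □

### A.2 Proof of Theorem 2

Two further lemmata are needed. For $q$ in a compact subset of $(0,\infty)$ we have $c\rho_b\le\Lambda(b,q)\le C\rho_b$, because $\beta\not\equiv0$. In particular, with probability tending to one,

$$
c\rho_b\le L(b)\le C\rho_b\qquad\text{for all }b\in\mathcal B_n. \tag{8}
$$

**Lemma 4** *Suppose that $V_n(b)=\Lambda(b,\gamma_{n,b})+o_p(\rho_b)$ uniformly on $\mathcal B_n$, where the $\gamma_{n,b}$ lie in a fixed compact subset of $(0,\infty)$. Suppose also that $\gamma_{n,zb_n}\to\gamma$ uniformly for $z$ in compact subsets of $(0,\infty)$. Then every minimizer of $V_n$, divided by $b_n$, tends to $z(\gamma)$ in probability.*

**Lemma 5** *Let Assumption 3U, or 3B with $\alpha>0$, hold. Let $G_n$ be the difference between the two largest $|\epsilon_i|$ with $X_i\in\mathbb S$.*

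*(i) For every $\theta>1/\alpha$, $n^\theta G_n\to\infty$ in probability.*

*(ii) Let $B_{n,i}$ be an event determined by the design and $(\epsilon_k)_{k\ne i}$. Suppose that, for every design in $\Omega_n$ with $X_i\in\mathbb S$, its conditional probability is at most $\pi_n$. Then, for every $t>0$,*

$$
\limsup_n\Pr(B_{n,i^*})\le e^{-t}+t\limsup_n\pi_n.
$$

#### A.2.1 Proof of Lemma 4

With probability tending to one, $V_n(b_n)\le Cb_n$, and $V_n(zb_n)\ge c(z+z^{-d/4})b_n$ for all admissible $z$. The rescaled minimizer therefore lies in a fixed compact subset of $(0,\infty)$. On such sets, $V_n(zb_n)/b_n\to F_\gamma(z)$ uniformly in probability, and $F_\gamma$ has a unique minimizer. □

#### A.2.2 Proof of Lemma 5

Under 3B, the points $n^{1/\alpha}(a-|\epsilon_i|)$ with $X_i\in\mathbb S$ converge to a Poisson process whose mean measure on $[0,y]$ is a constant times $y^\alpha$. Hence $n^{1/\alpha}G_n$ converges in distribution to a strictly positive variable.

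Under 3U, $H(|\epsilon|)$ has a standard exponential upper tail. The difference between its two largest values thus converges to a standard exponential variable. With probability tending to one, this difference is at most $(C\ell)^CG_n$. This proves (i).

For (ii), choose $u_n$ with $n\Pr(X\in\mathbb S)\Pr(|\epsilon|>u_n)\to t$. Then $\Pr(|\epsilon_{i^*}|\le u_n)\to e^{-t}$. By independence,

$$
\Pr(\Omega_n,\,B_{n,i^*},\,|\epsilon_{i^*}|>u_n)\le\sum_i\Pr(\Omega_n,\,X_i\in\mathbb S,\,B_{n,i})\Pr(|\epsilon|>u_n)\le\{t+o(1)\}\pi_n.\qquad\square
$$

#### A.2.3 Proof of Theorem 2

We have $q^0_{zb_n}\to\gamma_0$ and, under 3B, $p_{zb_n}\to(4+d-2\alpha)/(4+d)$, locally uniformly in $z$. Theorem 1(i) and Lemma 4 give the statements about $b^*$.

*Proof of (i) and (ii).* For $\alpha<(4+d)/2$, the bound $\rho_b\ge b_n$ keeps $q_b$ away from zero. Lemma 4 applies to $CV-a$ with

$$
\gamma=\frac{\min(d,\,4+d-2\alpha)}{4+d}.
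$$

By (1), $\hat b/b^*\to(\gamma/\gamma_0)^{2/(4+d)}$, and Theorem 1(i) gives the limits of $L(\hat b)/L(b^*)$. If $\alpha\le2$, then $n\rho_b^\alpha\ge n\rho_b^2\ge n/N=b^{-d/2}$. Thus $q_b=q_b^0$ for all $b$, and the uniform statement in (i) follows from Theorem 1 and (8).

*Proof of (iii).* Fix $z>0$. Since $q_{zb_n}\to0$, we have $\{CV(zb_n)-a\}/b_n\to z\bar\beta$. For $b\ge2zb_n$ the ratio $\rho_b/b$ is bounded, so $CV(b)-a\ge b\{\bar\beta-o_p(1)\}$ uniformly over these $b$. Hence $\Pr(\hat b\ge2zb_n)\to0$. As $z$ is arbitrary, $\hat b/b_n\to0$, and (8) gives $L(\hat b)/b_n\to\infty$.

*Proof of (iv).* Put $\theta=\max(1/\alpha,\delta)<2/(4+d)$ and fix $\eta>0$. By (8), it suffices to show that $n^{-\theta-\eta}\le\rho_{\hat b}\le n^{-\theta+\eta}$ with probability tending to one.

The upper bound holds on all of $\mathcal B_n$ when $\theta=\delta$. Otherwise $\theta=1/\alpha$ and 3B holds. For the $b$ with $\rho_b>n^{-\theta+\eta}$, the exponent $q_b$ is bounded away from zero, so Theorem 1(ii) gives $CV(b)-a\ge cn^{-\theta+\eta}$. On the other hand, Lemma 3(iii) gives $CV(b_n)-a\le Cb_n=o(n^{-\theta})$. These $b$ are therefore not selected.

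For the lower bound, fix $K$ and

$$
\theta<\theta_1<\dots<\theta_K<\min\{\theta+\eta,\ 2/(4+d)\}.
$$

Define $b_{(k)}$ by $nb_{(k)}^{d/2}=n^{2\theta_k}$. Then $b_{(k)}=o(n^{-\theta_k})$ and $b_{(k)}\in\mathcal B_n$. By Lemma 5(i), $\rho_{b_{(k)}}=o_p(G_n)$.

Let $s^*$ be the sign of $\epsilon_{i^*}$. On $\mathcal E_n$, whenever $2C_1\rho_b<G_n$, the largest absolute residual is at $i^*$ and has sign $s^*$. In that case (2) becomes

$$
CV(b)=|\epsilon_{i^*}|-s^*\{b\beta(X_{i^*})+\xi_{-i^*}(b)\}+o(b+N^{-1/2}). \tag{9}
$$

Put $Z_{ik}=n^{\theta_k}\xi_{-i}(b_{(k)})/\sqrt{v(X_i)}$. Given a design in $\Omega_n$, these are linear forms in the errors, with uniformly vanishing coefficients and with variances tending to one. The weights sum to one and are bounded by $C/N$. So for $k<k'$, the covariance of $Z_{ik}$ and $Z_{ik'}$ is at most

$$
Cn^{\theta_k+\theta_{k'}}n^{-2\theta_{k'}}\to0.
$$

By Lindeberg's theorem, $(Z_{i1},\dots,Z_{iK})$ converges to a standard normal vector, uniformly in $i$ and in the design.

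Apply Lemma 5(ii) to

$$
B_{n,i}=\{\max_kZ_{ik}\le1\}\cup\{\min_kZ_{ik}\ge-1\}.
$$

Here $\limsup_n\pi_n\le2\Phi(1)^K$, where $\Phi$ is the standard normal distribution function. Outside $B_{n,i^*}$, some $k$ has $s^*Z_{i^*k}>1$, and (9) yields

$$
CV(\hat b)\le CV(b_{(k)})\le|\epsilon_{i^*}|-cn^{-\theta_K}.
$$

Lemma 3(iii) also gives $CV(\hat b)\ge|\epsilon_{i^*}|-C_1\rho_{\hat b}$. Consequently,

$$
\limsup_n\Pr(\rho_{\hat b}<n^{-\theta-\eta})\le e^{-t}+2t\Phi(1)^K.
$$

Let $K\to\infty$ and then $t\to\infty$. □

### A.3 Proof of Theorem 3

For some constant $M$, all candidates lie in $[b_n/M,Mb_n]$ with probability tending to one. Since $2/(4+d)>1/\alpha$, Lemma 5(i) gives $b_n=o_p(G_n)$. Thus (9) holds throughout this interval with probability tending to one.

Fix $\eta>0$. Let $B_{n,i}$ be the event that $|\xi_{-i}(b)|>\eta b_n$ for some $b\in\mathcal G_n\cap[b_n/(2M),2Mb_n]$. On this interval $\sqrt{\ell/N}$ is of order $b_n$, so Lemma 2 gives $\pi_n=O(\ell^4n^{-c})$. By Lemmata 5(ii) and 3(ii)–(iii), $\xi_{-i^*}(b)=o_p(b_n)$ uniformly on $[b_n/M,Mb_n]$. Hence, uniformly on this interval,

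$$
CV(b)=|\epsilon_{i^*}|-s^*\beta(X_{i^*})\,b+o_p(b_n).
$$

The index $i^*$ depends only on the $|\epsilon_i|$ and on the indicators of $\{X_i\in\mathbb S\}$. Outside an event of vanishing probability, $X_{i^*}$ therefore has the law of $X$ given $X\in\mathbb S$, and by symmetry $s^*$ is an independent fair sign. In particular, $|\beta(X_{i^*})|$ is bounded away from zero in probability.

Adjacent candidates differ by an amount of exact order $b_n$. So with probability tending to one, $CV$ is strictly decreasing along the grid if $s^*\beta(X_{i^*})>0$, and strictly increasing otherwise. □

### A.4 Proof of Theorem 4

Put $\omega_i(x,b)=w_i(x,2b)-w_i(x,b)$. By Lemma 1(iii),

$$
\hat m_{2b}(x)-\hat m_b(x)=b\beta(x)+\sum_i\omega_i(x,b)\epsilon_i+o(\rho_b).
$$

By Lemma 1(i)–(ii), we have $|\omega_i|\le C/N$ and $\sigma^2\sum_i\omega_i^2\sim\kappa_dv(x)/N$. The points with $\|X_i-x\|>h\ell$ have total absolute weight at most $2n^{-3}$. The noise term equals $\xi(x,2b)-\xi(x,b)$, so it satisfies Lemma 3(ii) up to a factor 2.

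Together with Lemma 1(iv), these are the only properties used in Appendix A.1.4 to expand $L$. The same argument, with $\kappa_dv$ in place of $v$, gives

$$
\Delta(b)=\Lambda(b,\kappa_dq_b^0)+o_p(\rho_b)
$$

uniformly on $\mathcal B_n$. By Lemma 4 and (1), the minimizer of $\Delta$ divided by $b_n$ tends to $z(\kappa_d\gamma_0)=\kappa_d^{2/(4+d)}z_0$. Thus $\tilde b/b_n\to z_0$. Theorem 1(i) and Lemma 4 show that $b^*/b_n$ has the same limit, and that $L(\tilde b)/b_n$ and $L(b^*)/b_n$ both tend to $F_{\gamma_0}(z_0)$. □
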